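\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\yc}{y_{\mathfrak c}}
\newcommand{\ys}{y_{\mathfrak s}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[Parameterizing Manifolds at Large Cutoffs]{Leading-Order Parameterizing Manifolds at Large Cutoffs, and a $\log^2 m$ Law for a Burgers-type Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how the parameterization defect of the leading-order parameterizing manifold (PM) of Chekroun and Liu depends on the number $m$ of resolved modes, for their equation $y_t=\nu y_{xx}+\lambda y-\gamma yy_x+u$ on $(0,l)$, with $\lambda\ge0$. We fix a solution of any amplitude, driven by a locally bounded control in the span of the first $N\ge 0$ eigenmodes. The defect is measured over a window $[t_0,T]$, $t_0>0$, on which the solution is not confined to this span. For almost every $T$ it equals $(\log m+O(1))^2$. The manifold thus ceases to be a PM for large $m$, and the trajectory reconstructed from the reduced system is less accurate than the Galerkin one by a factor $\log m+O(1)$.

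Under the same assumptions, the defect tends to zero if the underlying backward-forward system is integrated over a suitable finite time. The optimal time is asymptotic to $\theta_*l^2/(\nu\pi^2m^2)$, where $\theta_*\approx1.209$ depends on neither the solution, the control nor the parameters.

The proofs rest on a description of the complex singularities nearest to the real axis, which we obtain although the Cole--Hopf transformation does not linearize the equation for $\lambda>0$. For locally distributed controls that jump at an edge of their support, we show that the defect tends to one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In this article, we ask whether a parameterizing manifold remains one when more modes are resolved. Parameterizing manifolds (PMs) were introduced in \cite{CLW} and adapted to finite-horizon control by Chekroun and Liu \cite{CL}. A function $h$ predicts the high modes $\ys$ of a solution from its first $m$ modes $\yc$. Its \emph{parameterization defect} $Q$ is the mean-square error of this prediction divided by the energy of $\ys$. The graph of $h$ is a PM when $Q<1$, that is, when $h$ does better than the Galerkin choice $h=0$.

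The error estimate for suboptimal controllers in \cite[Thm.~4.1]{CL} is governed by products $\sqrt Q\,\|\ys\|$, and it is suggested there to reduce the second factor by increasing $m$. The effect on the first factor is not examined. The basic candidate for $h$ is the leading-order manifold $h^{(1)}_\lambda$, obtained by integrating a backward-forward system over a time $\tau\to\infty$. For the Burgers-type equation
\begin{equation}\label{orig}
y_t=\nu y_{xx}+\lambda y-\gamma yy_x+u,\qquad y(0,t)=y(l,t)=0,
\end{equation}
it is given by an explicit formula for every $m$, and it is used successfully in \cite{CL} with $m=2$ and $m=4$.

The closest later work is that of Chekroun, Liu and McWilliams \cite{CLM20,CLM23}. They observed numerically that such formulas can overestimate the high modes, traced this to small spectral gaps, and proposed to keep $\tau$ finite and to optimize it on simulation data. The finite-$\tau$ family and the idea of optimizing over it are theirs. For Mori--Zwanzig closures of the Burgers equation, an empirical relation between memory length and resolution was proposed in \cite{PD}. Large-$m$ error bounds are classical for approximate inertial manifolds \cite{FMT,DMT}, and exact inertial manifolds exist for the uncontrolled equation \cite{Vuk,Kuk}, but these are different manifolds. We know of no earlier large-$m$ asymptotics for the defect of $h^{(1)}_\lambda$ or for the optimal $\tau$.

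The main purpose of this article is to provide both. We fix a solution driven by a control in the span of the first $N$ modes, and a window $[t_0,T]$ with $t_0>0$ on which the solution leaves this span. For almost every $T$, Theorem~\ref{main} shows that the predicted high modes are asymptotically a \emph{multiple} of the true ones, uniformly in $\tau$. The multiplier is explicit and does not depend on the solution. For $\tau=\infty$ it is essentially $1+\frac12+\dots+\frac1m$, so that $Q\sim\log^2m$. This failure occurs at every amplitude, and although the spectral gap at the cutoff tends to infinity. The multiplier tends to one exactly when $\tau\sim\theta_*l^2/(\nu\pi^2m^2)$, which identifies the optimal backward time without any data.

The underlying idea is that high Fourier modes are determined by the complex singularities nearest to the real axis \cite{SSF}. For the classical Burgers equation these are poles, located at the zeros of the entire Cole--Hopf function $\phi$; see \emph{e.g.}\ \cite{Sen,VLK}. For $\lambda>0$ the equation for $\phi$ contains the term $\lambda\phi\log\phi$, which is singular precisely at these zeros. Most of the work goes into showing that $\phi$ is nevertheless $C^1$ in space up to the boundary of the relevant strip, with simple zeros there. Our use of heat polynomials and of nodal domains of $\Im(e^{-i\alpha}\phi)$ is inspired by the study of complex caloric functions by Pol\'a\v cik and \v Sver\'ak \cite{PS}.

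Section~\ref{S:frame} sets up the framework, and Section~\ref{S:results} states the results. The singularities are analyzed in Section~\ref{S:sing}, and the results are proved in Section~\ref{S:proofs}. Section~\ref{S:local} treats locally distributed controls. A standard smoothing estimate is recalled in Appendix~\ref{S:app}.

\section{The Burgers-type Equation, and Functional Framework}\label{S:frame}

Let $\nu,\gamma>0$ in \eqref{orig} and $\lambda_c:=\nu\pi^2/l^2$. We replace $(x,t,y,\lambda)$ by $(\pi x/l,\lambda_ct,-\gamma ly/(2\pi\nu),\lambda/\lambda_c)$ and rescale $u$ accordingly. This leaves the defects unchanged and gives
\begin{equation}\label{pde}
y_t=y_{xx}+\lambda y+(y^2)_x+u,\qquad y(0,t)=y(\pi,t)=0,\qquad y(\cdot,0)=y_0 .
\end{equation}
Let $E_N:=\operatorname{span}\{\sin x,\dots,\sin Nx\}$, with $E_0:=\{0\}$.

\medskip
\noindent{\bf Standing Hypothesis.} \emph{$\lambda\ge0$, $y_0\in H^1_0(0,\pi)$, and $u\in L^\infty_{\rm loc}([0,\infty);E_N)$ for some $N\ge0$.}
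\medskip

By standard energy estimates, \eqref{pde} has a unique global solution $y\in C([0,\infty);H^1_0)$. We regard it as an odd $2\pi$-periodic function, $y=\sum_{n\ge1}y_n(t)\sin nx$. Given $m$, let $P_{\mathfrak c}$ be the orthogonal projector onto $E_m$, let $P_{\mathfrak s}:=\mathrm{Id}-P_{\mathfrak c}$, and put $\yc:=P_{\mathfrak c}y$ and $\ys:=P_{\mathfrak s}y$. We write $\|\cdot\|$ for the $L^2(0,\pi)$-norm, $\|g\|_1:=\|g_x\|$, and $\|g\|_I^2:=\int_I\|g(t)\|_1^2\dd t$ for a time interval $I$.

Let $L:=\partial_x^2+\lambda$ and $B(y):=(y^2)_x$. The backward-forward system of \cite[Sect.~3.2]{CL}, integrated over a time $\tau\in[0,\infty]$, yields
\[
h_m^\tau(\xi):=\int_{-\tau}^0e^{-sL}P_{\mathfrak s}B(e^{sL}\xi)\dd s,\qquad \xi=\sum_{j=1}^m\xi_j\sin jx .
\]
Only interactions with $j+k=n$ reach a mode $n>m$. The eigenvalues $\beta_n=\lambda-n^2$ satisfy $\beta_j+\beta_k-\beta_{j+k}=\lambda+2jk$. Hence
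\begin{equation}\label{h}
\boxed{\;h_m^\tau(\xi)=\frac12\sum_{n=m+1}^{2m}\ \sum_{j=n-m}^{m}K(j,n-j)\,\xi_j\,\xi_{n-j}\,\sin nx,\;}
\end{equation}
where
\[
K(j,k):=(j+k)\int_0^\tau e^{-s(\lambda+2jk)}\dd s .
\]
Thus $h^\infty_m$ is the manifold function $h^{(1)}_\lambda$ of \cite[Sect.~7.1]{CL}, and $h_m^0=0$ is the Galerkin closure. For $0<\tau<\infty$ we get the leading interaction approximation of \cite{CLM20}, with one backward time for all high modes. The parameterization defect over $I$ is
\[
Q_m(\tau):=\frac{\|\ys-h^\tau_m(\yc)\|_I^2}{\|\ys\|_I^2}.
\]

\section{Parameterization Defect at Large Cutoffs: Main Results}\label{S:results}

The results are expressed through the multiplier
\[
\Lambda_m(\tau):=\sum_{j=1}^mK(j,m+1-j),
\]
which does not involve the solution.

\begin{thm}\label{main}
Under the Standing Hypothesis, there is a Lebesgue null set $\mathcal E\subset(0,\infty)$, depending on $y$, with the following property. Let $I=[t_0,T]$ with $0<t_0<T$ and $T\notin\mathcal E$. Assume that $y(t)\notin E_N$ for some $t\in I$, and let $0<\sigma<1/2$. Then there are $C$ and $m_0$ such that, for all $m\ge m_0$ and all $\tau\in[0,\infty]$, we have $\|\ys\|_I>0$ and
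\begin{equation}\label{goal}
\boxed{\;\bigl\|h_m^\tau(\yc)-\Lambda_m(\tau)\,\ys\bigr\|_I\le C\bigl(\min\{1,m\tau\}^{1/2}+m^{-\sigma}\bigr)\|\ys\|_I.\;}
\end{equation}
One may also take $t_0=0$ if $y_0$ is a trigonometric polynomial or a steady state of the uncontrolled equation.
\end{thm}

The assumption $y(t)\notin E_N$ is necessary, since otherwise the defect is undefined for $m\ge N$. The last sentence covers the setting of the experiments in \cite[Sects.~5--6]{CL}, where a two-mode controller acts on a steady state.

To state the consequences, we introduce
\[
F(\theta):=\int_0^1\frac{1-e^{-2\theta x(1-x)}}{2x(1-x)}\dd x .
\]
This function increases strictly from $F(0)=0$ to $F(\infty)=\infty$. We define $\theta_*$ by $F(\theta_*)=1$. Numerically, $\theta_*\approx1.209$.

\begin{cor}\label{cor1}
Under the assumptions of Theorem~\ref{main}, the following hold as $m\to\infty$.
\begin{itemize}
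\item[(i)] Uniformly for $1/m\le\tau\le\infty$, and in particular for $h^{(1)}_\lambda$,
\[
\boxed{\;\sqrt{Q_m(\tau)}=\log m+O(1).\;}
\]
\item[(ii)] If $m^2\tau_m\to\theta\in[0,\infty]$, then $Q_m(\tau_m)\to(F(\theta)-1)^2$.
\item[(iii)] $Q_m(\theta_*/m^2)=O(m^{-2\sigma})$, and any minimizers $\tau_m^*$ of $Q_m$ satisfy $m^2\tau_m^*\to\theta_*$.
\end{itemize}
\end{cor}

The limit in (ii) is less than one exactly when $0<\theta<F^{-1}(2)\approx3.13$. The second corollary transfers these asymptotics to the PM-based reduced system
\begin{equation}\label{red}
\frac{\mathrm d\xi}{\mathrm dt}=L\xi+P_{\mathfrak c}B\bigl(\xi+h_m^\tau(\xi)\bigr)+P_{\mathfrak c}u,\qquad \xi(t_0)=\yc(t_0).
\end{equation}

\begin{cor}\label{cor2}
Under the assumptions of Theorem~\ref{main}, the solution of \eqref{red} exists on $I$ for all large $m$ and all $\tau\in[0,\infty]$. The error $\mathrm{err}_m(\tau):=\|y-\xi-h_m^\tau(\xi)\|_I$ of the lifted trajectory satisfies, uniformly in $\tau$,
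\[
\mathrm{err}_m(\tau)=\bigl(1+O(1/m)\bigr)\sqrt{Q_m(\tau)}\ \mathrm{err}_m(0).
\]
It is thus $\log m+O(1)$ times the Galerkin error for $\tau=\infty$, and $O(m^{-\sigma})$ times that error for $\tau=\theta_*/m^2$.
\end{cor}

\begin{rem}
The effect can appear at small $m$. Let $\lambda=0$, $u=0$ and $y=\partial_x\log(1-ae^{-t}\cos x)$ with $0<a<1$. Then $y_n=2r^n$, where $r\in(0,1)$ solves $2r/(1+r^2)=ae^{-t}$. By \eqref{h}, the $n$th coefficient of $h_m^\infty(\yc)$ is $y_n\sum_{j=n-m}^m1/j$. As $a\to0$, the defect $Q_m(\infty)$ therefore tends to $(\frac12+\dots+\frac1m)^2$. This equals $\frac14$, $\frac{25}{36}$ and $\frac{169}{144}>1$ for $m=2,3,4$.
\end{rem}

\begin{rem}
The unexplained energy $Q_m\|\ys\|_I^2$ still decays exponentially in $m$. What fails for $h^{(1)}_\lambda$ is the improvement over the Galerkin closure. The control is fixed as $m$ grows, so we make no claim about optimal controllers that vary with $m$. We also make no claim for $T\in\mathcal E$. This set is defined in \eqref{E}, and it is empty for stationary solutions.
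\end{rem}

\section{Complex Singularities: A Priori Bounds, Simple Zeros and Fourier Asymptotics}\label{S:sing}

For a $2\pi$-periodic function $g$, let $|g|_\eta$ be the supremum of the modulus of its holomorphic extension to $|\Im z|<\eta$. It is $\infty$ if there is no such extension, and $|g|_0:=\sup_{\mathbb R}|g|$. For $t>0$ we set
\[
\delta(t):=\sup\{\eta:\ |y(s)|_\eta\text{ is bounded for $s$ in a neighborhood of $t$}\}.
\]
This function is lower semicontinuous by definition, and positive by Lemma~\ref{smooth}. On the open set $\{|\Im z|<\delta(t)\}$, the function $y$ and its $z$-derivatives are locally Lipschitz in $t$, and \eqref{pde} holds at every Lebesgue point $t$ of $u$.

Let $V$ be the primitive of $u$ with zero mean. Since $y$ is odd, it has a periodic primitive $W$, real on the real axis. We fix the additive function of time so that $W_t=W_{zz}+W_z^2+\lambda W+V$. The Cole--Hopf function $\phi:=e^W$ then satisfies
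\begin{equation}\label{CH}
y=\phi_z/\phi,\qquad \phi_t=\phi_{zz}+(\lambda W+V)\phi .
\end{equation}
By reflection it suffices to consider $\Im z\ge0$. We write $\LL(r):=\log(2+1/r)$ and $\omega(r):=r\LL(r)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{The Cole--Hopf function up to the boundary}

\begin{defi}
A positive Lipschitz function $\ell$ on $[t_-,t_+]\subset(0,\infty)$ is \emph{admissible} if $\ell\le\delta$, $\ell(t_-)<\delta(t_-)$, and $\Im y$ is bounded from below on
\[
\Omega_\ell:=\{(z,t):\ t_-\le t\le t_+,\ 0\le\Im z<\ell(t)\}.
\]
On this set we write $d:=\ell(t)-\Im z$.
\end{defi}

\begin{lem}\label{bounds}
If $\ell$ is admissible, then on $\Omega_\ell$
\begin{equation}\label{apriori}
\Re W\le C,\qquad |y|\le C/d,\qquad |\phi_z|\le C,\qquad |\phi_{zz}|+|\phi_t|\le C\LL(d).
\end{equation}
Moreover, $\phi$ and $\phi_z$ extend continuously to $\overline{\Omega_\ell}$. The function $C\omega$ is a modulus of continuity for $\phi$ in $(z,t)$, and for $\phi_z$ in $z$.
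\end{lem}

\begin{proof}
Let $\Im y\ge-C_0$ on $\Omega_\ell$. On each horizontal line, $y$ has zero mean and $W$ has real mean. Hence
\begin{equation}\label{L1}
\int_0^{2\pi}|\Im y(x+i\eta,t)|\dd x\le4\pi C_0,
\end{equation}
and so $|\Im W|\le4\pi C_0$. The gradient estimate for the harmonic function $\Im W$ gives $|y|\le C/d$. Since $\partial_\eta\Re W=-\Im y\le C_0$, we also have $\Re W\le C$. Therefore $\phi$ and $g:=(\lambda W+V)\phi$ are bounded, and Cauchy's estimates give $|g_{zz}|\le Cd^{-2}$. They also bound $\phi_z$ and $\phi_{zz}$ where $d\ge\min\ell$.

For $d<\min\ell$, we write Duhamel's formula for \eqref{CH} from time $t_-$. By \eqref{shift}, the term of time $s$ can be integrated over the line $\Im z=\ell(s)-d$. The kernel bounds \eqref{kernel} apply because $\ell$ is Lipschitz. The initial term has bounded derivatives because $\ell(t_-)<\delta(t_-)$. In the source term we put the derivatives either on the kernel or on $g$, and obtain
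\[
|\phi_z|\le C+C\int_{t_-}^t\frac{\mathrm ds}{\sqrt{t-s}},\qquad
|\phi_{zz}|\le C+C\int_{t_-}^t\min\Bigl\{\frac1{t-s},\frac1{d^2}\Bigr\}\dd s\le C\LL(d).
\]
The bound on $\phi_t$ follows from \eqref{CH}.

To compare values at two points a small distance $r$ apart, lower both by $Cr$ and integrate \eqref{apriori} along the three resulting segments. This gives the moduli of continuity. Finally, $\phi_z$ is jointly continuous on $\overline{\Omega_\ell}$, being the uniform limit of $\phi_z(z-ir,t)$ as $r\downarrow0$.
\end{proof}

\begin{lem}\label{simple}
Let $\ell$ be admissible and $t_-<t_*<t_+$.
\begin{itemize}
\item[(i)] If $\ell(t_*)=\delta(t_*)$, then $\phi(\cdot,t_*)$ has a zero on the line $\Im z=\ell(t_*)$.
\item[(ii)] Every zero $z_0$ of $\phi(\cdot,t_*)$ on this line is simple, in the sense that $\phi_z(z_0,t_*)\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) If there is no zero, then $y=\phi_z/\phi$ is bounded on $\Omega_\ell$ for $t$ near $t_*$. Apply Lemma~\ref{smooth} at time $t_*-\epsilon$. For $|t-t_*|\le\epsilon/2$, it bounds $y$ on the strip of half-width $\ell(t_*)-C\epsilon+\sqrt{\epsilon/2}$. For small $\epsilon$ this gives $\delta(t_*)>\ell(t_*)$.

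(ii) For $\Im w<0$, $s\in\mathbb R$ and small $r>0$, put
\[
W_r(w,s):=W(z_0+rw,t_*+r^2s)-W(z_0-ir,t_*).
\]
At the point $(z_0+rw,t_*+r^2s)$ we have $d=r|\Im w|+O(r^2|s|)$. By \eqref{apriori} and the equation for $W$, we have $|W_z|\le C/d$, $|W|\le C\LL(d)$ and $|W_t|\le C/d^2$. Every sequence $r\to0$ thus has a subsequence along which $W_r$ converges locally uniformly to a function $W_0$, holomorphic in $w$, with
\[
W_0(-i,0)=0,\qquad|\partial_wW_0|\le C|\Im w|^{-1},\qquad|\partial_sW_0|\le C|\Im w|^{-2}.
\]
The rescaled potential $r^2(\lambda W+V)$ tends to zero locally uniformly. Hence $P:=e^{W_0}$ is a zero-free solution of $P_s=P_{ww}$ on $\{\Im w<0\}\times\mathbb R$.

Join $(-i,0)$ to $(x-i,s)$ by descending to the depth $D=1+|x|+|s|^{1/2}$, moving in $x$ and $s$ at that depth, and ascending. This gives $|P(x-i,s)|\le CD^C$. By Liouville's theorem for the heat equation, $P$ is a polynomial. Let $k$ be its degree in $w$. As $s\to+\infty$, the polynomial $s^{-k/2}P(\sqrt s\,w,s)$ tends to a nonzero multiple of $H_k(iw/2)$, where $H_k$ is the Hermite polynomial. For $k\ge2$ this limit vanishes on the negative imaginary axis, which contradicts Hurwitz's theorem.

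So $P$ is either constant or a multiple of $w-w_0$ with $\Im w_0\ge0$. In both cases $|\partial_wW_0(-i,0)|\le1$. Since the sequence was arbitrary,
\[
\limsup_{r\to0}\,r\,|y(z_0-ir,t_*)|\le1 .
\]
Integrating in $r$, we get $|\phi(z_0-ir,t_*)|\ge cr^{3/2}$ for small $r$. If $\phi_z(z_0,t_*)$ vanished, Lemma~\ref{bounds} would give $|\phi(z_0-ir,t_*)|\le Cr^2\LL(r)$, a contradiction.
\end{proof}

\subsection{A one-sided bound on the growth of the strip}

To use these lemmas on a window $[t_0,T]$, we must connect the boundary of the strip at time $t_0$ to earlier times, when the strip may have been much narrower. The next proposition does so, and also supplies the lower bound on $\Im y$.

Fix $0<t_0<b$ and $M>0$. Let $p(t):=Ae^{(\lambda+1)t}$, with $A$ so large that, on $[0,b]$,
\begin{equation}\label{p}
p'\ge1,\qquad p''-\lambda p'=p'\ge2|u(t)|_M\ \text{ a.e.},\qquad p(t_0)-p(t_0/2)>M.
\end{equation}
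We can take $A=C(1+M)e^{NM}$, with $C$ independent of $M$.

\begin{prop}\label{barrier}
Let $t_2\in[t_0,b]$ and $\ell_\eta(t):=\eta+p(t)-p(t_2)$. If $0\le\eta<\min\{\delta(t_2),M\}$, then $\ell_\eta<\delta$ on $[t_0/2,t_2]$. Moreover, at all times of this interval at which $\ell_\eta(t)\ge0$,
\begin{equation}\label{onesided}
\Im y(x+i\ell_\eta(t),t)>-p'(t)/2,\qquad x\in\mathbb R .
\end{equation}
\end{prop}

\begin{proof}
Let $\eta^*:=\min_{[t_0/2,t_2]}\bigl(\delta-p+p(t_2)\bigr)\in(0,\infty]$, so that $\ell_\eta<\delta$ on $[t_0/2,t_2]$ exactly when $\eta<\eta^*$. Step~1 proves \eqref{onesided} for $\eta<\min\{\eta^*,M\}$. This inequality says that a twisted version $\Phi$ of $\phi$ turns monotonically around the origin. Steps 2 and 3 prove that $\eta^*\ge\min\{\delta(t_2),M\}$. The reason is that a zero of $\phi$ would collapse a half-turn of $\Phi$, and a collapsed half-turn cannot reopen.

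\smallskip
{\bf Step 1.} Let $0\le\eta<\min\{\eta^*,M\}$. By \eqref{p}, $\ell_\eta$ vanishes at some time in $(t_0/2,t_2]$. From that time until $t_2$, define
\[
U(x,t):=W(x+i\ell_\eta(t),t)+\tfrac i2p'(t)x,\qquad \Phi:=e^U,\qquad\psi:=\Im U .
\]
A direct computation gives
\[
U_t=U_{xx}+U_x^2+R,\qquad \Phi_t=\Phi_{xx}+R\Phi,\qquad R:=\lambda W+V+\tfrac14p'^2+\tfrac i2p''x .
\]
The function $\beta:=\psi_x=\Im y+p'/2$ is periodic, and \eqref{p} gives
\begin{equation}\label{ImR}
\partial_x\Im R=\lambda\beta+\Im u+\tfrac12(p''-\lambda p')\ge\lambda\beta .
\end{equation}
Hence $\beta_t\ge\beta_{xx}+2(\beta\Re U_x)_x+\lambda\beta$, a linear inequality with bounded coefficients. Initially $y$ is real, so $\beta=p'/2>0$. By the maximum principle $\beta$ stays positive, which is \eqref{onesided}. By \eqref{ImR}, $\Im R$ is then nondecreasing in $x$.

\smallskip
{\bf Step 2.} Assume for contradiction that $\eta^*<\min\{\delta(t_2),M\}$. Then $\ell_{\eta^*}(t_1)=\delta(t_1)$ for some $t_1$. We have $t_0/2<t_1<t_2$, because $\ell_{\eta^*}(t_0/2)<0$ and $\ell_{\eta^*}(t_2)<\delta(t_2)$. Choose $0<\eta_0<\min_{[t_0/2,b]}\delta$. By Step~1, the function $\max\{\ell_{\eta^*},\eta_0\}$ is admissible on $[t_0/2,t_2]$. From now on, $\eta<\eta^*$ is close to $\eta^*$, $t\in[t_1,t_2]$, and the constants $C,c$ do not depend on $\eta$. Since $\lambda\ge0$, Lemma~\ref{bounds} gives $|\Phi|\le C$ and $\Re R\le C$.

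The function $\psi$ is strictly increasing in $x$ and gains $\pi p'\ge\pi$ over each period. So for $\alpha\in\mathbb R$ the set $\{x:\alpha<\psi<\alpha+\pi\}$ is an interval $(x_-,x_+)$ of length at most $2\pi$. Define
\[
g:=\Im(e^{-i\alpha}\Phi)=|\Phi|\sin(\psi-\alpha),\qquad
\mu(\alpha,t):=\int_{x_-}^{x_+}g\dd x,\qquad \mu(t):=\min_\alpha\mu(\alpha,t).
\]
The minimum exists because $\mu(\cdot,t)$ has period $\pi p'(t)$, and $\mu(t)$ is Lipschitz for each $\eta$. The function $g$ is positive in $(x_-,x_+)$ and vanishes at $x_\pm$, so differentiating $\mu(\alpha,t)$ produces no boundary terms. At a minimizing $\alpha$ we thus have
\begin{equation}\label{crit}
\int_{x_-}^{x_+}|\Phi|\cos(\psi-\alpha)\dd x=0,
\end{equation}
and, for almost every $t$,
\[
\mu'(t)=\partial_t\mu(\alpha,t)=\bigl[g_x\bigr]_{x_-}^{x_+}+\int_{x_-}^{x_+}(\Re R)\,g\dd x+\int_{x_-}^{x_+}(\Im R)\,|\Phi|\cos(\psi-\alpha)\dd x .
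\]
The first term is nonpositive, and the second is at most $C\mu(t)$. In the third, \eqref{crit} allows us to subtract from $\Im R$ its value at the point where $\psi=\alpha+\pi/2$. The integrand is then nonpositive, since $\Im R$ is nondecreasing. Therefore $\mu'\le C\mu$.

At time $t_2$ we have $|\Phi|\ge c$ and $\psi_x\le C$, because $\eta^*<\delta(t_2)$. Taking $\psi$ as the variable of integration gives $\mu(t_2)\ge c$. By Gronwall's inequality,
\begin{equation}\label{mass}
\mu(t_1)\ge c>0\qquad\text{uniformly as }\eta\uparrow\eta^* .
\end{equation}

\smallskip
{\bf Step 3.} By Lemma~\ref{simple}, $\phi(\cdot,t_1)$ has a simple zero $z_0=x_0+i\delta(t_1)$. As $d=\eta^*-\eta\to0$,
\[
\phi(x+i\ell_\eta(t_1),t_1)=\phi_z(z_0,t_1)\,(x-x_0-id)\,(1+o(1)),\qquad|x-x_0|\le\sqrt d .
\]
So $\psi(\cdot,t_1)$ increases by $\pi+o(1)$ across this interval. Take $\alpha=\psi(x_0-\sqrt d,t_1)$. On the part of $(x_-,x_+)$ to the right of $x_0+\sqrt d$ we have $\sin(\psi-\alpha)=o(1)$, and the remaining part has length at most $2\sqrt d$. Hence $\mu(\alpha,t_1)\to0$, which contradicts \eqref{mass}.
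\end{proof}

We can now define the exceptional set of Theorem~\ref{main}:
\begin{equation}\label{E}
\mathcal E:=\Bigl\{T>0:\ \delta(T)<\infty,\ \ \liminf_{t\downarrow T}\frac{\delta(t)-\delta(T)}{t-T}=-\infty\Bigr\}.
\end{equation}

\begin{lem}\label{window}
The set $\mathcal E$ has measure zero. Let $I=[t_0,T]$ with $0<t_0<T$ and $T\notin\mathcal E$, and assume that $y(t)\notin E_N$ for some $t\in I$. Then $\delta_*:=\min_I\delta$ is finite. Moreover, there is an admissible function, defined on a neighborhood of $I$, that equals $\delta_*$ on $I$.
\end{lem}

\begin{proof}
By Proposition~\ref{barrier}, $\min\{\delta,M\}-p$ is nonincreasing on $[t_0,b]$. It therefore has a finite derivative almost everywhere. As $t_0$, $b$ and $M$ are arbitrary there, $\mathcal E$ is null.

Suppose that $\delta(t)=\infty$ for some $t\in I$. We use \eqref{onesided} with $t_2=t$, argue as for \eqref{L1}, and let $\eta\uparrow M$. For every $M$, the function
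\[
\Im y(x+iM,t)=\sum_ny_n(t)\sinh(nM)\cos nx
\]
then has $L^1$-norm at most $C(1+M)e^{NM}$. Letting $M\to\infty$ gives $y_n(t)=0$ for $n>N$. This proves that $\delta_*<\infty$.

Now take $M=\delta_*+1$, $b=T+1$ and $0<\eta_0<\min_{[t_0/2,b]}\delta$. Since $T\notin\mathcal E$ and $\delta$ is lower semicontinuous, there are $C_1>0$ and $\epsilon\in(0,1)$ with $\delta(t)\ge\delta_*-C_1(t-T)>0$ on $[T,T+\epsilon]$. Set
\[
\ell(t):=\begin{cases}\max\{\eta_0,\ \delta_*+p(t)-p(t_0)\},&t_0/2\le t\le t_0,\\ \delta_*,&t\in I,\\ \delta_*-C_1(t-T),&T\le t\le T+\epsilon.\end{cases}
\]
This function is admissible by Proposition~\ref{barrier}, applied with $t_2=t_0$ on the first piece and with $t_2=t$ on the other two.
\end{proof}

\subsection{Asymptotics of the Fourier coefficients}

\begin{prop}\label{poles}
Let $I$ and $\delta_*$ be as in Lemma~\ref{window}, and let $\rho:=e^{-\delta_*}$. There is a constant $C$ such that, for each $t\in I$, one can find an integer $0\le J\le C$ and complex numbers $\zeta_1,\dots,\zeta_J$ with $\frac12\le|\zeta_a|\le1$, with $|\zeta_a-\zeta_{a'}|\ge1/C$ for $a\ne a'$, and with
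\begin{equation}\label{expansion}
\boxed{\;y_n(t)=2\rho^n\Bigl(\sum_{a=1}^J\zeta_a^n+r_n\Bigr),\qquad|r_n|\le\frac{C\log^2(2n)}n,\qquad n\ge1.\;}
\end{equation}
Put $q(t):=\max_a|\zeta_a|$, and $q(t):=0$ if $J=0$. The choices can be made so that, for some $t_*\in I$ and all $t\in I$ near $t_*$,
\begin{equation}\label{q}
q(t)\ge1-C\omega(|t-t_*|).
\end{equation}
\end{prop}

\begin{proof}
By Lemma~\ref{window}, Lemmas~\ref{bounds} and \ref{simple} apply on $S\times I$, where $S:=\{0\le\Im z\le\delta_*\}$. By compactness it suffices to prove \eqref{expansion} for $t\in I$ near a given $t_*\in I$. The zeros of $\phi(\cdot,t_*)$ in $S$ lie on the upper edge and are simple. Modulo $2\pi$ they thus form a finite set $z_1^*,\dots,z_J^*$. Choose small disjoint discs $D_a$ centered at these points. For $t$ near $t_*$, we have $|\phi_z|\ge c$ on $S\cap D_a$, and $|\phi|\ge c$ on the rest of $S$ (modulo $2\pi$).

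For $t\ne t_*$ the zeros may have left $S$, and we construct substitutes for them. Let $\hat z$ be the point of $S$ nearest to $z$, and let
\[
\mathcal N(z):=\hat z-\phi(\hat z,t)/\phi_z(\hat z,t).
\]
Let $|z-z_a^*|\le r$ with $r$ small. Expanding $\phi(z_a^*,t)$ at $\hat z$ and using Lemma~\ref{bounds}, we find
\[
|\mathcal N(z)-z_a^*|\le C_2\bigl(\omega(|t-t_*|)+r\,\omega(r)\bigr).
\]
This is at most $r$ if $r=2C_2\,\omega(|t-t_*|)$ and $t$ is near $t_*$. By Brouwer's theorem, $\mathcal N$ has a fixed point $z_a$ with
\begin{equation}\label{za}
|z_a-z_a^*|\le2C_2\,\omega(|t-t_*|).
\end{equation}
We have $\Im z_a\ge\delta_*$, since otherwise $z_a$ would be a zero of $\phi=e^W$ in the open strip.

Let $z\in S\cap D_a$ with $d=\delta_*-\Im z>0$. Then $|z-\hat z_a|\le|z-z_a|$ and $d\le|z-z_a|$. We expand $\phi$ at $\hat z_a$ and use $\phi(\hat z_a)=\phi_z(\hat z_a)(\hat z_a-z_a)$. This gives
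\[
\phi(z)=\phi_z(z)(z-z_a)\bigl(1+O(\omega(|z-z_a|))\bigr).
\]
As the discs are small, it follows that $y=(z-z_a)^{-1}+O(\LL(|z-z_a|))$, and then that
\[
y_z=\frac{\phi_{zz}}\phi-y^2=-\frac1{(z-z_a)^2}+O\Bigl(\frac{\LL(d)}{|z-z_a|}\Bigr).
\]
Outside the discs, $|y_z|\le C\LL(d)$. Consequently $f:=y-\sum_a\frac12\cot\frac{z-z_a}2$ satisfies
\[
\int_0^{2\pi}|f_z(x+i(\delta_*-d))|\dd x\le C\LL(d)^2,\qquad0<d\le\delta_* .
\]

For $\Im z<\Im z_a$ we have $\frac12\cot\frac{z-z_a}2=\frac i2+i\sum_{n\ge1}e^{inz_a}e^{-inz}$. The coefficient of $e^{-inz}$ in $f$ is thus $i(y_n/2-\sum_ae^{inz_a})$, and so
\[
n\,e^{n(\delta_*-d)}\Bigl|\frac{y_n}2-\sum_ae^{inz_a}\Bigr|\le C\LL(d)^2 .
\]
Taking $d=\delta_*/n$ gives \eqref{expansion} with $\zeta_a:=e^{iz_a+\delta_*}$. The size and separation of the $\zeta_a$ follow from \eqref{za} and $\Im z_a\ge\delta_*$. Finally, choose $t_*$ with $\delta(t_*)=\delta_*$. Then $J\ge1$ by Lemma~\ref{simple}(i), and \eqref{za} gives \eqref{q}.
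\end{proof}

\section{Proofs of Theorem \ref{main} and Corollaries \ref{cor1} and \ref{cor2}}\label{S:proofs}

We begin with a preparatory lemma on the weights. The case $\tau=0$ of \eqref{goal} is trivial, so let $\tau>0$, $m\ge2$ and $\eps:=\min\{1,m\tau\}$. Constants do not depend on $m$, $\tau$ or $t$.

\begin{lem}\label{weights}
Let $m<n\le2m$, $0<\kappa<1$, and $K_j:=K(j,n-j)$ for $1\le j<n$. Then $0\le K_j\le2\eps$, the sequence $(K_j)$ has total variation at most $4\eps$, and
\[
\sum_{j=1}^{n-1}K_j\le C\log m,\qquad\sum_{j=1}^{n-1}K_j\,j^{-\kappa}\le C\eps^\kappa,\qquad
\Bigl|\sum_{j=n-m}^mK_j-\Lambda_m(\tau)\Bigr|\le C(n-m)\eps .
\]
\end{lem}

\begin{proof}
For real $j,k\ge1$ with $j+k\le2m$ we have $K(j,k)\le\min\{2m\tau,\frac1{2j}+\frac1{2k}\}\le2\eps$. This also bounds the first sum. As $K_j$ is a decreasing function of $j(n-j)$, it decreases and then increases, which bounds its variation. By symmetry, the second sum is at most $2\sum_{j\ge1}\min\{2\eps,1/j\}j^{-\kappa}\le C\eps^\kappa$.

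For $\Delta>0$, integration by parts gives $\int_0^\tau se^{-s\Delta}\dd s\le\Delta^{-1}\int_0^\tau e^{-s\Delta}\dd s$. Hence $\partial_kK$ is a difference of two terms in $[0,K/k]$, and $|\partial_kK|\le K/k$. Let $\Sigma_n:=\sum_{j=1}^{n-1}K(j,n-j)$. For $m<n<2m$, symmetry yields
\[
|\Sigma_{n+1}-\Sigma_n|\le2\sum_{j\le n/2}|K(j,n+1-j)-K(j,n-j)|+C\eps\le C\eps .
\]
Now $\Sigma_{m+1}=\Lambda_m(\tau)$, and $\sum_{j=n-m}^mK_j$ omits $2(n-m-1)$ terms of $\Sigma_n$. The last bound follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.} Assume first that $t_0>0$. In Step~1 we insert \eqref{expansion} into \eqref{h}. Step~2 compares the resulting error with $\|\ys(t)\|_1$, and Step~3 integrates in time. We fix $\kappa\in(\frac12+\sigma,1)$ and write $\Lambda:=\Lambda_m(\tau)$ and $s_n:=\sum_a\zeta_a^n$. Then
\[
y_n=2\rho^n(s_n+r_n),\qquad|s_n|\le Cq^n,\qquad|r_n|\le Cn^{-\kappa}.
\]

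\smallskip
{\bf Step 1.} For $m<n\le2m$, the $n$th coefficient of $h_m^\tau(\yc(t))$ is
\[
h_n=2\rho^n\sum_{j=n-m}^mK_j\,(s_j+r_j)(s_{n-j}+r_{n-j}).
\]
For $a\ne a'$, the partial sums in $j$ of the geometric sequence $\zeta_a^j\zeta_{a'}^{n-j}$ are bounded by $2q^n/|\zeta_a-\zeta_{a'}|$. Summation by parts gives $\sum_jK_j\zeta_a^j\zeta_{a'}^{n-j}=O(\eps q^n)$. The terms with $a=a'$ add up to $s_n\sum_jK_j$. By Lemma~\ref{weights},
\[
\sum_{j=n-m}^mK_js_js_{n-j}=\Lambda s_n+O\bigl((n-m)\eps q^n\bigr).
\]
For the mixed terms we use Young's inequality in the form $q^{n-j}=(q^n)^{1-j/n}\le q^n+j/n$. It gives
\[
\sum_jK_j|r_js_{n-j}|\le C\sum_jK_j\,j^{-\kappa}\Bigl(q^n+\frac jn\Bigr)\le C\eps^\kappa q^n+Cm^{-\kappa}\log m .
\]
Both $\sum_jK_j|r_jr_{n-j}|$ and $\Lambda|r_n|$ are at most $Cm^{-\kappa}\log m$. Altogether,
\[
|h_n-\Lambda y_n|\le C(n-m)\rho^n\bigl(\eps^\kappa q^m+m^{-\kappa}\log m\bigr).
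\]
This also holds for $n>2m$, where $h_n=0$ and $\Lambda|y_n|\le C\rho^n\log m$. Summing over $n>m$, we obtain
\begin{equation}\label{pointwise}
\|h_m^\tau(\yc(t))-\Lambda\ys(t)\|_1\le Cm\rho^m\bigl(\eps^\kappa q(t)^m+m^{-\kappa}\log m\bigr).
\end{equation}

\smallskip
{\bf Step 2.} The Vandermonde matrix $(\zeta_a^k)_{1\le k,a\le J}$ maps $(\zeta_a^m)_a$ to $(s_{m+k})_k$. Its inverse is bounded uniformly in $t$, by the size and separation of the $\zeta_a$. Hence $q^m\le C\sum_{k=1}^J|s_{m+k}|$, and therefore
\begin{equation}\label{lower}
m\rho^mq(t)^m\le C\|\ys(t)\|_1+Cm^{1-\kappa}\rho^m .
\end{equation}

\smallskip
{\bf Step 3.} We combine \eqref{pointwise} and \eqref{lower}, and then take the $L^2(I)$-norm:
\[
\|h_m^\tau(\yc)-\Lambda\ys\|_I\le C\eps^\kappa\|\ys\|_I+Cm^{1-\kappa}\rho^m\log m .
\]
Let $m$ be large. By \eqref{q}, $q(t)^m\ge c$ for $t\in I$ with $|t-t_*|\le1/(m\log m)$. For these times, \eqref{lower} gives $\|\ys(t)\|_1\ge cm\rho^m$. Hence $\|\ys\|_I\ge cm\rho^m(m\log m)^{-1/2}>0$, and
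\[
\|h_m^\tau(\yc)-\Lambda\ys\|_I\le C\bigl(\eps^\kappa+m^{1/2-\kappa}\log^{3/2}m\bigr)\|\ys\|_I .
\]
Since $\kappa>\frac12+\sigma$, this implies \eqref{goal}.

It remains to treat $t_0=0$. If $y_0$ is a steady state, we extend the solution by $y=y_0$, $u=0$ on $[-1,0]$ and shift time. Suppose that $y_0$ is a trigonometric polynomial. By continuity, $y(t')\notin E_N$ for some $t'\in(0,T]$, and $\delta(t')<\infty$ by the proof of Lemma~\ref{window}. By Lemma~\ref{smooth}, $|y(t)|_{\delta(t')+1}$ is bounded on some interval $[0,t_0']$ with $0<t_0'<t'$. We apply Proposition~\ref{poles} on $[t_0',T]$, where $\delta_*\le\delta(t')$. The expansion \eqref{expansion} then also holds on $[0,t_0']$, with $J=0$, and Steps 1--3 apply on $[0,T]$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor1}.} By \eqref{goal} and the triangle inequality,
\begin{equation}\label{Q}
\sqrt{Q_m(\tau)}=|\Lambda_m(\tau)-1|+O\bigl(\min\{1,m\tau\}^{1/2}+m^{-\sigma}\bigr).
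\end{equation}
With $k=m+1-j$ we have $\sum_{j=1}^m\frac{m+1}{2jk}=\sum_{j=1}^m\frac1j$, and $2jk\ge m\min\{j,k\}$. Hence
\[
0\le\sum_{j=1}^m\frac1j-\Lambda_m(\infty)\le\sum_{j=1}^m\frac{\lambda(m+1)}{4j^2k^2}\le\frac Cm,\qquad
0\le\Lambda_m(\infty)-\Lambda_m(\tau)\le2\sum_{j\ge1}\frac{e^{-\tau mj}}j .
\]
This proves (i). Next, by comparison with a Riemann sum,
\[
\Lambda_m(\theta/m^2)=\frac{m+1}{m^2}\sum_{j=1}^m\int_0^\theta e^{-s(\lambda+2jk)/m^2}\dd s=F(\theta)+O(1/m),
\]
uniformly for bounded $\theta$. Together with \eqref{Q}, this gives (ii) for finite $\theta$ and the first part of (iii). If $m^2\tau_m\to\infty$, then $\Lambda_m(\tau_m)\to\infty$, because $\Lambda_m$ is increasing and $F$ is unbounded. This completes (ii). Finally, $Q_m(\tau_m^*)\to0$, so by (ii) the only accumulation point of $m^2\tau_m^*$ in $[0,\infty]$ is $\theta_*$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor2}.} Write $h:=h_m^\tau$. We have $K\le1$ and $\sum_j|\xi_j|\le C\|\xi\|_1$. Young's convolution inequality in \eqref{h} therefore gives
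\[
\|h(\xi)-h(\xi')\|\le C\|\xi+\xi'\|_1\|\xi-\xi'\|,\qquad
\|h(\xi)-h(\xi')\|_1\le C\|\xi+\xi'\|_1\|\xi-\xi'\|_1 .
\]
Let $e:=\xi-\yc$, $g:=h(\yc)-\ys$ and $w:=\xi+h(\xi)-y$. As long as $\|e\|_1\le1$, we have $\|w-g\|\le C\|e\|$ and $\|w-g\|_1\le C\|e\|_1$, and $w+2y$ is uniformly bounded. Thus
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2+\|e\|_1^2=\lambda\|e\|^2-\langle w(w+2y),e_x\rangle\le\frac12\|e\|_1^2+C\|e\|^2+C\|g\|^2 .
\]
Since $e(t_0)=0$ and $\|g\|\le\|g\|_1/m$, Gronwall's inequality yields
\[
\|e(t)\|^2+\int_{t_0}^t\|e\|_1^2\dd s\le Cm^{-2}\|g\|_I^2 .
\]
In particular $\|e(t)\|_1\le m\|e(t)\|\le C\|g\|_I\le Cm\rho^m\log m$, which tends to zero. For large $m$ the condition $\|e\|_1\le1$ thus persists on all of $I$, and $\|w-g\|_I\le Cm^{-1}\|g\|_I$. This means that $\mathrm{err}_m(\tau)=(1+O(1/m))\sqrt{Q_m(\tau)}\,\|\ys\|_I$. We conclude by noting that $Q_m(0)=1$. \qed

\section{Parameterization Defect for Locally Distributed Controls}\label{S:local}

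In \cite[Sect.~7]{CL}, the control is multiplied by the characteristic function of a subinterval. The solution is then in general not analytic, and no choice of $\tau$ gives an asymptotic gain or loss.

\begin{prop}
Assume the Standing Hypothesis, and replace $u$ in \eqref{pde} by $\chi_{(x_1,x_2)}u$, where $0<x_1<x_2<\pi$. Let $I=[t_0,T]$ with $0<t_0<T$. Assume that $u(x_1,\cdot)$ and $u(x_2,\cdot)$ do not both vanish almost everywhere on $I$. Then $Q_m(\tau)=1+O(1/m)$ as $m\to\infty$, uniformly in $\tau\in[0,\infty]$.
\end{prop}

\begin{proof}
The coefficients satisfy $y_n'=-(n^2-\lambda)y_n+f_n+g_n$, where $g_n$ are the sine coefficients of $(y^2)_x$, and
\[
f_n=\frac{b_n}n+O(n^{-2}),\qquad b_n(t):=\frac2\pi\bigl(u(x_1,t)\cos nx_1-u(x_2,t)\cos nx_2\bigr).
\]
If $y_n=O(n^{-k})$ with $k\ge2$, then $g_n=O(n^{1-k})$ by convolution. Starting from $g_n=O(1)$, we thus get successively $y_n=O(n^{-2})$, $g_n=O(n^{-1})$, $y_n=O(n^{-3})$ and $g_n=O(n^{-2})$, locally uniformly in $t>0$.

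The kernels $n^2e^{-(n^2-\lambda)t}$, $t>0$, form an approximate identity. Hence $n^3y_n-b_n\to0$ in $L^2(I)$. The average of $\|b_n\|_{L^2(I)}^2$ over $m<n\le2m$ tends to $2\pi^{-2}\int_I\bigl(u(x_1,t)^2+u(x_2,t)^2\bigr)\dd t>0$. It follows that $\|\ys\|_I^2\ge cm^{-3}$ for large $m$.

On the other hand, \eqref{h} and $K\le1$ give $|h_n|\le Cm^{-3}(n-m)^{-2}$ for the coefficients of $h_m^\tau(\yc)$. So both $\|h_m^\tau(\yc)\|_I^2$ and the inner product of $h_m^\tau(\yc)$ with $\ys$ in $L^2(I;H_0^1)$ are $O(m^{-4})$. Expanding the numerator of $Q_m(\tau)$ finishes the proof.
\end{proof}

\appendix
\section{Analytic Smoothing for the Burgers-type Equation}\label{S:app}

Let $G(z,t):=(4\pi t)^{-1/2}e^{-z^2/4t}$. Since $|G(x+ir,t)|=e^{r^2/4t}G(x,t)$, we have
\begin{equation}\label{kernel}
\int_{\mathbb R}|\partial_z^kG(x+ir,t)|\dd x\le Ct^{-k/2},\qquad k=0,1,2,
\end{equation}
as long as $r^2/t$ stays bounded. Let $g$ be periodic and holomorphic in a strip containing $\mathbb R$ and $\mathbb R+i\eta$. A shift of contour gives
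\begin{equation}\label{shift}
(e^{t\partial^2}g)(x+i\eta')=\int_{\mathbb R}G\bigl(x-x'+i(\eta'-\eta),t\bigr)\,g(x'+i\eta)\dd x' .
\end{equation}
The next estimate is of a well-known type; see \emph{e.g.}\ \cite{GK}.

\begin{lem}\label{smooth}
Assume the Standing Hypothesis. Given $b,M,R>0$, there is $\epsilon_0>0$ with the following property. If $0\le s\le b$, $0\le\eta\le M$ and $|y(s)|_\eta\le R$, then $|y(t)|_{\eta+\sqrt{t-s}}\le2R+1$ for $s<t\le s+\epsilon_0$.
\end{lem}

\begin{proof}
By the formulas above, $|e^{t\partial^2}g|_{\eta+\sqrt t}\le e^{1/4}|g|_\eta$ and $|\partial e^{t\partial^2}g|_{\eta+\sqrt t}\le Ct^{-1/2}|g|_\eta$. Also $\sqrt{t-s}\le\sqrt{t'-s}+\sqrt{t-t'}$ for $s\le t'\le t$, and $|u(t')|_{M+1}$ is essentially bounded on $[0,b+1]$. For small $\epsilon_0$, the map
\[
v\mapsto e^{(t-s)\partial^2}y(s)+\int_s^te^{(t-t')\partial^2}\bigl(\lambda v+(v^2)_x+u\bigr)(t')\dd t'
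\]
is therefore a contraction of the ball of radius $2R+1$ for the norm $\sup_{s<t\le s+\epsilon_0}|v(t)|_{\eta+\sqrt{t-s}}$. Its fixed point is $y$, by uniqueness of bounded mild solutions.
\end{proof}

\end{document}
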